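# Blind Deconvolution of Graph Signals: A Short Proof of Stability to Eigenbasis Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit Ye and Mateos's error bound for blind deconvolution of sparse graph signals from a perturbed eigenbasis. Their theorem is false as printed, even when the perturbation is zero. We give a short, self-contained proof of their inequality for small perturbations, under a condition that is also necessary. For incoherent eigenbases, this condition follows from the original hypotheses. The same argument determines exactly when the inequality holds for perturbations of arbitrary size. It uses one scalar convexity inequality and one application of Hoeffding's inequality on a net.**

## I. Introduction

Let $\mathcal G$ be an undirected graph with $N\ge2$ nodes and symmetric shift operator $S=V\Lambda V^\top$, where $V$ is orthogonal. A graph filter with frequency response $h$ is the matrix $\mathcal P(h):=V\operatorname{diag}(h)V^\top$. Blind deconvolution seeks an invertible filter $H_0=\mathcal P(h_0)$ and sparse inputs $X\in\mathbb R^{N\times P}$ from the outputs $Y=H_0X$. A linear program can solve this task when $V$ is known. Our subject is the error of that program when it is run with an inexact basis $V_p$.

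**Related work.** The program was introduced in [3], following the time-domain method of [4], and analyzed in [2]. Edge errors were treated algorithmically in [5]. The stability bound we consider is [1, Theorem 2], and the only earlier argument for it that we know is the one in [1]. It splits a residual $E$ along the support of $X$, applies [2, Proposition 1] to $X$ plus the on-support part, and controls a cross term through a Khatri–Rao product.

We borrow from [1], [2] the parametrization of feasible directions and the use of hollow (zero-diagonal) filters. The directional derivative of the $\ell_1$ cost is a standard tool in dictionary learning [6]. Its expectation gives sharp recovery thresholds in [7] and, for time-domain deconvolution, in [8]. Comparing $\ell_1$ mass on and off a random support is familiar from [9].

**Contributions.** The printed theorem cannot be proved, because it has two-node counterexamples (Section II). We prove its inequality in every instance where it is valid (Section III), without using any result from [1], [2]. The simplification comes from splitting the *end-to-end filter*, rather than the residual, into two parts. Its diagonal part only rescales the rows of $X$, which leaves the derivative of the cost intact up to row signs. Its hollow part produces an error with at least half of its mass off the support. Thus the derivative is only ever evaluated at $X$ itself, and no cross term arises. All proofs are completed in the Supplementary Material.

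## II. Preliminaries and Problem Statement

We write $\|B\|_{1,1}=\sum_{ij}|B_{ij}|$ and $\|B\|_{2,1}=\sum_i\|B_i\|_2$, where $B_i$ is the $i$-th row. The spectral norm is $\|B\|_2$, the entrywise product is $\circ$, and $B^\circ$ is $B$ with its diagonal set to zero. The projection onto $\mathbf 1^\perp$ is $\Pi$.

*Definition 1 (Bernoulli–Gaussian inputs):* The columns $x_1,\dots,x_P$ of $X$ are independent copies of $x=\omega\circ z/\sqrt\theta$. All entries $\omega_i\sim\text{Bernoulli}(\theta)$ and $z_i\sim\text{Normal}(0,1)$ are independent.

**The perturbed estimator.** Let $g_0$ be the entrywise inverse of $h_0$, scaled so that $\mathbf 1^\top g_0=N$. For an orthogonal $V_p$, set $\Delta=V-V_p$ and $\mathcal P_p(g)=V_p\operatorname{diag}(g)V_p^\top$. The estimate is any

$$\hat g\in\arg\min_g\ \|\mathcal P_p(g)Y\|_{1,1}\quad\text{s. to }\ \mathbf 1^\top g=N.\tag{1}$$

Call $T:=\mathcal P_p(g_0)H_0$ the end-to-end filter. Substituting $\Delta=V-V_p$ shows that the residual used in [1] is

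$$E:=V_p[\Delta^\top-\operatorname{diag}(g_0)\Delta^\top H_0]X=(T-I)X.\tag{2}$$

A superscript $c$ denotes restriction to the entries where $X$ vanishes.

Let $K:=\operatorname{diag}(g_0)-g_0g_0^\top/N$ and $\kappa:=\|K\|_2$. We have $K\mathbf 1=0$, and $K(h_0\circ u)=u$ for $u\perp\mathbf 1$. Hence the symmetric matrix $K$ maps $\mathbf 1^\perp$ bijectively onto itself, and the feasible points of (1) are $g_0+Kb$ with $b\perp\mathbf 1$.

**The printed statement.** Put $\alpha:=\|\Pi g_0\|_2$ and $\mu:=(1-\|(V\circ V)\Pi\|_2^2)^{1/2}$. Take $\theta\in(0,0.324]$ and parameters $0<\sigma_1\le\sqrt\pi\theta^{3/2}/2$, $0<\sigma_2\le\sqrt\pi\theta/2$, $\sigma_3>0$ and $0<\sigma_4<1$, with minimum $\sigma_m$. Define

$$a_0:=\frac{\mu[(1-\sigma_1)-2\theta(1+\sigma_2)](1-\sigma_4)}{(1+\sigma_3)\sqrt\theta}\le\frac{\mu(1-2\theta)}{\sqrt\theta}.\tag{3}$$

*Claim ([1, Theorem 2]):* Suppose $\alpha\le a_0$ and $P\ge C'\sigma_m^{-2}\log(4/\delta)$, with $C'$ independent of $P,\sigma_m,\delta$. Then, with probability at least $1-\delta$,

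$$\|\hat g-g_0\|_2\le\frac{2\kappa\|E^c\|_{1,1}}{PQ-a_0\|E^c\|_{1,1}-\|(E^c)^\top V\odot V\|_{1\to2}}\tag{4}$$

whenever the denominator is positive. Here $Q=C_1\sqrt\theta\big(\sqrt{a_0^2-(1-\sigma)^2\alpha^2}-\sigma\alpha\big)$ for some $C_1>0$ and $\sigma\in[0,1]$. The symbol $\odot$ is the Khatri–Rao product, and $\|\cdot\|_{1\to2}$ is the largest column norm.

Note that $Q\le C_1\sqrt\theta a_0\le C_1$. If $\alpha=a_0$, the choice $\sigma=1$ makes the Claim vacuous. If $\alpha<a_0$, then $Q>0$ for all $C_1$ and $\sigma$, so the Claim forces $\hat g=g_0$ when $E^c=0$.

*Remark 1 (Two counterexamples):* Let $\mathcal G$ be a single edge, so $V=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ and $\mu=1$. Take $\theta=0.01$ and all $\sigma_j=10^{-4}$, which gives $a_0>9$.

(a) Let $g_0=(3,-1)$ and $V_p=V$. Then $\alpha=\sqrt8<a_0$ and $E=0$. The feasible point $g=(3/2,1/2)$ has $\mathcal P(g)H_0=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix}$, so its cost is half that of $g_0$. The Claim fails whenever $X\ne0$. So does the exact recovery theorem quoted as [1, Theorem 1].

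(b) Let $g_0=(1,1)$ and $V_p=I$. Again $E=0$. The cost is $|g_1|\|X_1\|_1+|g_2|\|X_2\|_1$, so the minimizer is $(2,0)$ or $(0,2)$ unless the two row norms coincide. The Claim fails almost surely on $\{X\ne0\}$.

**Problem statement.** Example (a) shows that $\alpha\le a_0$ does not ensure recovery with the true basis. Example (b) shows that large perturbations need not be detected by $E^c$. We seek a direct proof of (4) that excludes only what must be excluded.

## III. Stable Recovery and Its Range of Validity

Let $\beta:=\sqrt{2\theta/\pi}$, the mean absolute value of an entry of $x$. For $B\in\mathbb R^{N\times N}$, define

$$\Phi(B):=\beta\operatorname{tr}B+(1-\theta)\,\mathbb E\|B^\circ x\|_1.\tag{5}$$

This is the expected right derivative of $\|x+sBx\|_1$ at $s=0$. The *margin* of the unperturbed problem is

$$\gamma:=\beta^{-1}\min_{b\perp\mathbf 1,\ \|b\|_2=1}\Phi\big(\mathcal P(Kb)H_0\big).\tag{6}$$

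It depends only on $(V,g_0,\theta)$. When $\gamma>0$, set

$$\eta:=\beta\min\Big\{\frac16,\frac{\gamma}{4\|g_0\|_2}\Big\},\qquad \varepsilon:=\frac1{2\|h_0\|_\infty}\min\Big\{\frac1{\|g_0\|_\infty},\frac{\beta\gamma}{8\sqrt N\kappa}\Big\}.$$

**Theorem 1 (Stability to small perturbations).** *Let $\theta\le1/3$, $\gamma>0$, $\delta\in(0,1)$, and*

$$P\ge\frac{CN\log(1/\eta)}{\theta\eta^2}\log\frac4\delta,\tag{7}$$

*where $C$ is an absolute constant. With probability at least $1-\delta$, for all orthogonal $V_p$ with $\|\Delta\|_2\le\varepsilon$, every solution of (1) satisfies*

$$\|\hat g-g_0\|_2\le\frac{8\kappa\|E^c\|_{1,1}}{\beta\gamma P}.\tag{8}$$

*Moreover, with $\nu:=\max_{ij}|V_{ij}|$, every instance satisfies*

$$\gamma\ge a_\star-\alpha,\qquad a_\star:=(1-\theta)\mu\max\{\sqrt2,\ \mu/\nu\}.\tag{9}$$

*Proof:* See the Supplementary Material.

Bound (8) implies (4) whenever $Q\le\beta\gamma/4$, since the terms subtracted in the denominator of (4) are nonnegative. So $C_1=\beta\gamma/4$ works for every $\sigma$. Because $\sigma_m<1$, the sample size in the Claim implies (7) for a suitable $C'$. The event in Theorem 1 is common to all $V_p$, so the basis may be estimated from $Y$ itself.

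In two regimes, the original hypotheses already give a positive margin.

**Corollary 1 (Original recovery condition).** *Assume the hypotheses of the Claim and $\mu>0$. If $\theta\ge1/4$ or $\nu\le\mu\sqrt\theta$, then the Claim holds for $\|\Delta\|_2\le\varepsilon$. One may take $\sigma=1$, $C_1=1/\sqrt{8\pi}$, and $C'$ depending only on $N,\theta,\mu$.*

*Proof:* On $[1/4,1/3]$, the function $\sqrt2(1-\theta)-(1-2\theta)/\sqrt\theta$ is increasing and exceeds $0.06$. If instead $\nu\le\mu\sqrt\theta$, then (3) gives $a_\star-a_0\ge\mu\sqrt\theta$. In both cases, (9) yields $\gamma\ge a_0-\alpha+\mu\sqrt\theta/10$. Hence $Q=\beta(a_0-\alpha)/4\le\beta\gamma/4$. Since $\|g_0\|_2^2=N+\alpha^2\le N+1/\theta$, the number $\eta$ is bounded below in terms of $N,\theta,\mu$. ∎

We now allow perturbations of any size. Let $\Sigma$ be diagonal, with $\Sigma_{ii}=1$ if $T_{ii}\ge0$ and $\Sigma_{ii}=-1$ otherwise. Extend (6) by

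$$B(b):=\Sigma\,\mathcal P_p(Kb)H_0,\qquad \gamma(V_p):=\beta^{-1}\min_{b\perp\mathbf 1,\ \|b\|_2=1}\Phi(B(b)).\tag{10}$$

Call $V_p$ *silent* if $T$ is diagonal, so that $E^c=0$ for every input. The true basis is silent, and $\gamma(V)=\gamma$.

**Theorem 2 (Exact range of validity).** *Fix $(V,g_0,\theta)$ and parameters as in the Claim, with $\alpha<a_0$.*

*(i) If $\gamma(V_p)>0$ for every silent $V_p$, the Claim holds simultaneously for all orthogonal $V_p$. The constants $C'$ and $C_1$ depend only on $(V,g_0,\theta)$, and $\sigma$ is arbitrary.*

*(ii) If a silent $V_p$ has $\gamma(V_p)\le0$, then with probability at least $1/2-o(1)$ as $P\to\infty$, some solution of (1) for this $V_p$ violates (4), whatever $C_1$ and $\sigma$ are.*

*Proof:* See the Supplementary Material.

Taking $V_p=V$ in (ii) shows that the hypothesis $\gamma>0$ of Theorem 1 is necessary.

Often it is the only condition in (i). Suppose $g_0$ has distinct entries and the nonzero off-diagonal entries of $G_0=\mathcal P(g_0)$ form a connected graph. For a silent basis, $TG_0=\mathcal P_p(g_0)$ is symmetric, so connectivity makes $T$ a multiple of $I$. Comparing traces gives $T=I$. Thus $V_p$ equals $V$ up to column signs, and $\gamma(V_p)=\gamma$. For such filters, the Claim holds with no restriction on $\Delta$ if and only if $\gamma>0$.

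## IV. Concluding Remarks

The stability inequality of [1] follows from convexity and a single concentration estimate, once the end-to-end filter is separated into diagonal and hollow parts. The printed hypotheses do not suffice in general, and Theorem 2 identifies precisely what must be added. We have not optimized the radius $\varepsilon$ or the dependence of (7) on $N$ and $\theta$.

## Supplementary Material

We use two textbook facts.

- *Hoeffding's inequality* [10, Sec. 2.6]. Suppose $\Pr(|\xi|>s)\le2e^{-\theta s^2/2}$ for all $s>0$. Then the average of $P$ independent copies of $\xi$ is within $t$ of $\mathbb E\xi$ with probability at least $1-2e^{-c\theta Pt^2}$, where $c>0$ is absolute.
- *Nets* [10, Cor. 4.2.13]. For $0<t\le1$, the unit sphere of $\mathbb R^N$ has a $t$-net with at most $(3/t)^N$ points.

### Proof of Theorem 1

Given $\omega$, the variable $v^\top x$ is centered normal with variance $\|\omega\circ v\|_2^2/\theta$. Jensen's inequality gives $\mathbb E\|\omega\circ v\|_2\ge\theta\|v\|_2$, and $\mathbb E(v^\top x)^2=\|v\|_2^2$. Therefore

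$$\beta\|v\|_2\le\mathbb E|v^\top x|\le\|v\|_2.\tag{11}$$

With $\operatorname{sign}(0)=0$ and $x(i)$ the $i$-th entry of $x$, define

$$\psi_i(v,x):=\operatorname{sign}(x(i))\,v^\top x+\mathbb 1_{x(i)=0}|v^\top x|,$$

$$\chi_i(v,x):=(\mathbb 1_{x(i)=0}-\mathbb 1_{x(i)\ne0})\,|v^\top x|.$$

By independence of the entries, $\sum_i\mathbb E\psi_i(B_i,x)=\Phi(B)$. Likewise, $\mathbb E\chi_i(v,x)=(1-2\theta)\mathbb E|v^\top x|\ge\beta\|v\|_2/3$ when $v_i=0$.

**Step 1: Concentration.** Let $f$ range over the $2N+1$ functions $\psi_i$, $\chi_i$ and $f_0(v,x)=|v^\top x|$. Write $\hat f(v)=P^{-1}\sum_pf(v,x_p)$. We show that for any $\eta\in(0,\beta/6]$ satisfying (7), with probability at least $1-\delta$,

$$|\hat f(v)-\mathbb Ef(v,x)|\le\eta\|v\|_2\quad\text{for all }f\text{ and }v.\tag{12}$$

Each $f$ is positively homogeneous in $v$ and satisfies $|f(v,x)-f(v',x)|\le|(v-v')^\top x|$. For unit $v$, the conditional variance of $v^\top x$ is at most $1/\theta$, so Hoeffding's inequality applies to $f(v,x)$.

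Take $t=\eta/5$. All deviations on a $t$-net are at most $t$, except with probability $2(2N+1)(3/t)^Ne^{-c\theta Pt^2}$. This is at most $\delta$ by (7). On the good event, $L:=\max_{\|v\|_2=1}\hat f_0(v)$ satisfies $L\le1+t+tL$, so $L\le3$. Thus every $\hat f$ is 3-Lipschitz, while every $\mathbb Ef$ is 1-Lipschitz by (11). The deviations on the whole sphere are at most $t+3t+t=\eta$, which proves (12).

The rest of the argument is deterministic and assumes (12).

**Step 2: Optimality.** Let $V_p$ be any orthogonal matrix. Split $T=D+A$, with $D$ diagonal and $A=T^\circ$. Since $(D-I)X$ vanishes wherever $X$ does, (2) gives $E^c=(AX)^c$. Summing (12) for $\chi_i$ over the rows of $A$, we get

$$2\|E^c\|_{1,1}-\|AX\|_{1,1}=\sum_{i,p}\chi_i(A_i,x_p)\ge\frac{P\beta}6\|A\|_{2,1}\ge0.\tag{13}$$

Write $\hat g=g_0+Kb$ with $b\perp\mathbf 1$, and let $B=B(b)$ as in (10). Then $\mathcal P_p(\hat g)Y=TX+\Sigma BX$, and $\Sigma D$ has nonnegative entries. For scalars $d\ge0$, $y$ and $w$,

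$$|dy+w|-|dy|\ge\operatorname{sign}(y)\,w+\mathbb 1_{y=0}|w|.$$

Using in turn the optimality of $\hat g$, the triangle inequality, and this scalar bound, we obtain

$$\begin{aligned}0&\ge\|TX+\Sigma BX\|_{1,1}-\|TX\|_{1,1}\\&\ge\|\Sigma DX+BX\|_{1,1}-\|\Sigma DX\|_{1,1}-2\|AX\|_{1,1}\\&\ge\sum_{i,p}\psi_i(B_i,x_p)-2\|AX\|_{1,1}.\end{aligned}$$

Apply (12) to the sum and (13) to the last term. This gives

$$\Phi(B)-\eta\|B\|_{2,1}\le4\|E^c\|_{1,1}/P.\tag{14}$$

**Step 3: Small perturbations.** Now let $\|\Delta\|_2\le\varepsilon$. For every $v$,

$$\mathcal P(v)-\mathcal P_p(v)=\Delta\operatorname{diag}(v)V^\top+V_p\operatorname{diag}(v)\Delta^\top.$$

With $v=g_0$, this gives $\|T-I\|_2\le2\varepsilon\|g_0\|_\infty\|h_0\|_\infty\le1$, so $\Sigma=I$. With $v=Kb$, it shows that $B$ is close to $B_0:=\mathcal P(Kb)H_0$:

$$\|B-B_0\|_{2,1}\le\sqrt N\|B-B_0\|_F\le2\sqrt N\varepsilon\kappa\|h_0\|_\infty\|b\|_2\le\beta\gamma\|b\|_2/8.$$

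Next, $B_0=\mathcal P(b)-(g_0^\top b/N)I$ and $b\perp\mathbf 1$. Hence

$$\|B_0\|_{2,1}^2\le N\|b\|_2^2+(g_0^\top b)^2\le(N+\alpha^2)\|b\|_2^2=\|g_0\|_2^2\|b\|_2^2.$$

Each $\mathbb E\psi_i$ is 1-Lipschitz, so the left side of (14) is 2-Lipschitz in $B$ for the norm $\|\cdot\|_{2,1}$. By (6) and the choice of $\eta$, it is at least

$$\Phi(B_0)-\eta\|B_0\|_{2,1}-2\|B-B_0\|_{2,1}\ge\big(1-\tfrac14-\tfrac14\big)\beta\gamma\|b\|_2.$$

Since $\|\hat g-g_0\|_2\le\kappa\|b\|_2$, bound (8) follows.

**Step 4: The explicit margin.** Let $b\perp\mathbf 1$ be a unit vector and $M=\mathcal P(b)^\circ$. The diagonal of $\mathcal P(b)$ is $(V\circ V)b$, so $\|M\|_F\ge\mu$.

Each row of $M$ has norm at most $\|M\|_F/\sqrt2$, because $M$ is symmetric and hollow. Each row also has norm at most $\nu$, because $\|\mathcal P(b)_i\|_2^2=\sum_kV_{ik}^2b_k^2$. From $\|M\|_F^2\le\|M\|_{2,1}\max_i\|M_i\|_2$, we conclude that $\|M\|_{2,1}\ge\max\{\sqrt2\mu,\mu^2/\nu\}$.

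Finally, $B_0$ has trace $-g_0^\top b\ge-\alpha$ and hollow part $M$. By (5) and (11),

$$\Phi(B_0)/\beta\ge(1-\theta)\|M\|_{2,1}-\alpha\ge a_\star-\alpha,$$

which is (9). ∎

### Proof of Theorem 2

**Part (i).** At a silent basis, $T$ is diagonal and invertible. Hence $\Sigma$ is locally constant and $\gamma(\cdot)$ is continuous there. It follows that there is $r>0$ such that

$$\|T^\circ\|_{2,1}\le r\ \Longrightarrow\ \gamma(V_p)\ge r.$$

Otherwise, compactness of the orthogonal group would give a sequence of bases converging to a silent one with nonpositive margin.

Choose $C_1=\beta r/6$ and $\eta=\beta\min\{1/6,\ r/(2\sqrt N\kappa\|h_0\|_\infty)\}$. Choose $C'$ so that (7) holds for this $\eta$. Steps 1 and 2 above then apply to all orthogonal $V_p$.

If the denominator of (4) is positive, then $\|E^c\|_{1,1}<PQ/a_0\le PC_1/\!\big(a_0/(\sqrt\theta a_0)\big)\le PC_1$. Subtracting (13) in the form

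$$\|E^c\|_{1,1}\ge2\|E^c\|_{1,1}-\|AX\|_{1,1}\ge\frac{P\beta}{6}\|T^\circ\|_{2,1}$$

gives $\|T^\circ\|_{2,1}\le r$, and so $\gamma(V_p)\ge r$.

Since $\|B(b)\|_{2,1}\le\sqrt N\kappa\|h_0\|_\infty\|b\|_2$, the left side of (14) is at least $\beta r\|b\|_2/2$. Therefore $\|\hat g-g_0\|_2\le8\kappa\|E^c\|_{1,1}/(\beta rP)$. This implies (4), because $Q\le C_1\le\beta r/4$.

**Part (ii).** Let $b$ attain the minimum in (10), and put $B=B(b)$. The cost at $g_0+sKb$ is $\|\Sigma TX+sBX\|_{1,1}$, where $\Sigma T$ is diagonal with positive diagonal entries. For all small enough $s>0$, this equals the cost at $g_0$ plus $s\Psi$, where $\Psi=\sum_{i,p}\psi_i(B_i,x_p)$.

The variable $\Psi$ is a sum of $P$ i.i.d. terms with finite variance and mean $\beta\gamma(V_p)\le0$. By the central limit theorem (or trivially, if the variance is zero), $\Pr(\Psi\le0)\ge1/2-o(1)$. On that event, the linear program (1) has a solution other than $g_0$, since it attains its minimum and $Kb\ne0$. But $E^c=0$ and $Q>0$, so the right side of (4) is zero. ∎
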